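# Greedy Search over Chordal Graphs: A Converse to the Inclusion-Optimality Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Auvray and Wehenkel proved that, in the large-sample limit, hill-climbing over chordal graphs has only inclusion-optimal local optima when the target distribution is faithful to an undirected graph. They conjectured the same for targets faithful to a directed acyclic graph (DAG). We prove a converse to their theorem. If a positive discrete or nonsingular Gaussian distribution is not faithful to an undirected graph, then recording noisy measurements of three of its variables creates a local optimum that asserts a false independence. Two measurements do not always suffice. We also show that the proportion of DAGs on $n$ vertices for which the conjecture holds is $2^{-\Theta(\log^2 n)}$.

## 1 INTRODUCTION

A decomposable model is a graphical model whose structure is a chordal graph. A simple way to learn this structure is to add or remove one line at a time, preserving chordality, for as long as a score increases. With a large sample, a single conditional independence relation decides whether a move increases the score. Whether the search can stop at an incorrect graph is therefore a property of the dependency model of the target.

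For search over equivalence classes of DAGs, a weak hypothesis excludes such stops. Chickering and Meek [3] showed that the composition property is enough, and Nielsen, Kočka and Peña [10] showed that the choice among improving moves does not affect this guarantee. Composition holds for Gaussian distributions and for targets faithful to undirected graphs, DAGs or chain graphs, even with hidden variables.

Less is known for chordal graphs. Xiang, Wong and Cercone [12] showed that single-line search can fail on parity-like distributions, which violate composition. Auvray and Wehenkel [1, Proposition 2] proved that every local optimum is inclusion-optimal when the target is graph-isomorph, i.e. faithful to an undirected graph. They gave one counterexample with a hidden variable, and conjectured that the theorem extends to fully observed DAG targets. We know of no later published result on this question.

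In this paper, we determine how far the hypothesis of [1] can be relaxed. Consider the operation of adding to a dataset a noisy measurement of a variable that is already observed. A graph-isomorph target keeps the guarantee under any number of generic measurements. We show that *every other target* loses it after three. Hence no hypothesis that tolerates noisy measurements can cover a single distribution beyond those covered in [1].

Some other targets do have the guarantee as long as no variable is added, and we count them among DAGs. The conjecture fails for almost every DAG, and the proportion for which it holds is $2^{-\Theta(\log^2 n)}$. The lower estimate requires a new optimality result, since the theorem of [1] covers only a proportion $2^{-\Omega(n^2)}$.

Section 2 fixes the terminology. Section 3 constructs incorrect local optima and proves the converse. Section 4 treats random DAG targets. Three supporting lemmas are proved in the appendix.

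## 2 BACKGROUND

A *distribution* $P$ on a finite set $V$ of variables is either nonsingular Gaussian, or strictly positive with each variable taking finitely many values and at least two. Its dependency model $I(P)$ is the set of its relations $A\perp B\mid C$. We write unions by juxtaposition, so that $Sab=S\cup\{a,b\}$.

For an undirected graph $G$, the model $I(G)$ is defined by separation. For a DAG $D$, the relation $A\perp B\mid C$ belongs to $I(D)$ if $C$ separates $A$ from $B$ in the moral graph of the smallest ancestral set containing $ABC$ [7]. Every $I(D)$ is the model of some distribution [9]. A model is *graph-isomorph* if it equals some $I(G)$. For $I(D)$, this means that $D$ has no v-structure.

A graph $G$ is an *I-map* of $I$ if $I(G)\subseteq I$. A chordal I-map is *inclusion-optimal* if none of its proper chordal spanning subgraphs is an I-map.

Let $G$ be chordal, and let $R_{xy}$ be the set of common neighbors of $x$ and $y$. We use the following standard facts (see [5, 6, 7] and the proof of Proposition 1 in [1]).

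- For nonadjacent $x,y$, the set $R_{xy}$ is complete, and $G+xy$ is chordal if, and only if, $R_{xy}$ separates $x$ from $y$.
- For adjacent $x,y$, the graph $G-xy$ is chordal if, and only if, $xy$ lies in a single maximal clique. In that case, if $G$ is an I-map of a distribution in which $x\perp y\mid R_{xy}$, then so is $G-xy$.
- Every chordal spanning subgraph of $G$ can be reached from $G$ by single-line removals that preserve chordality.

We assume that the score is locally consistent for $I$ in the sense of [1], as the usual Bayesian scores are in the large-sample limit. Then $G$ is a local optimum exactly when:

**(A)** $x\perp y\mid R_{xy}$ for every line $xy$ whose addition preserves chordality;

**(R)** $x\not\perp y\mid R_{xy}$ for every line $xy$ whose removal preserves chordality.

By (R) and the facts above, a local optimum that is an I-map is inclusion-optimal. We call a local optimum that is not an I-map a *trap*. A model, distribution or DAG without traps is *trap-free*. The theorem of [1] says that graph-isomorph models are trap-free, and the conjecture says that all DAGs are.

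A *measurement* of $v\in V$ is a new variable $v'$ generated from $v$ and fresh noise. In the discrete case, $v'$ has the same set of values as $v$ and is drawn through a positive stochastic matrix. In the Gaussian case, $v'=\lambda v+\sigma\xi$, where $\sigma>0$ and $\xi$ is standard normal. A measurement is *accurate* if its parameters are close to those of an exact copy. The joint distribution of $V$ and finitely many measurements is an *extension* of $P$. "Almost all" refers to Lebesgue measure on the measurement parameters.

## 3 TRAPS OF GREEDY SEARCH

In this section, we first give a sufficient condition for the existence of a trap. We then show that three measurements produce this condition in every target that is not graph-isomorph. Finally, we specialize the condition to DAGs and show that the number three is optimal. Figure 1 shows the basic example.

```
                                    a ----- a'
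  a' <- a -> e <- b -> b'         / |     / | \
             |                   t  |   /   |  e
             v                    \ | /     | /
             t                      b' ---- b
            (a)                        (b)
```

Figure 1: The graph (b) is a trap for the DAG (a). The lines that can be added are $ta'$, $ab$ and $eb'$, and they satisfy (A). The lines that can be removed are the six outer ones, and they satisfy (R). The true adjacencies $ae$ and $et$ are missing.

In a general target, the remaining variables must be placed so that they offer no way out. We do this by gluing marginals together, using the Markov combination of Dawid and Lauritzen [4].

**Proposition 1.** *Let the variables of a distribution $P$ be partitioned into a set $S$, nonempty sets $T$ and $Z$, and four variables $a,a',b,b'$. Suppose that, for all $t\in T$ and $z\in Z$,*

$$T\perp a'\mid Sab',\qquad a\perp b\mid Sa'b',\qquad Z\perp b'\mid Sa'b, \tag{1}$$

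$$t\not\perp a\mid Sb',\quad t\not\perp b'\mid Sa,\quad z\not\perp a'\mid Sb,\quad z\not\perp b\mid Sa', \tag{2}$$

$$a\not\perp a'\mid Sb',\qquad b\not\perp b'\mid Sa', \tag{3}$$

$$T\not\perp Zb\mid Sab'. \tag{4}$$

*Then $P$ has a trap.*

PROOF. Let $E$ be the chordal graph with maximal cliques

$$C_1=STab',\quad C_2=Saa'b',\quad C_3=Sa'b'b,\quad C_4=Sa'bZ.$$

Let $p$ be the density of $P$, and let $Q$ have density

$$p(C_1)\,p(a'\mid Sab')\,p(b\mid Sa'b')\,p(Z\mid Sa'b).$$

Then $E$ is an I-map of $Q$, and $Q$ agrees with $P$ on each $C_i$. By (1), they also agree on each union $C_iC_{i+1}$.

Let $G$ be a minimal chordal spanning subgraph of $E$ that is an I-map of $Q$. Since $Sab'$ separates $T$ from $Zb$ in $G$, relation (4) shows that $G$ is not an I-map of $P$. It remains to verify (R) and (A) for $P$.

Suppose that $G-xy$ is chordal. By minimality, $x\not\perp y\mid R_{xy}$ under $Q$. The complete set $R_{xy}\cup\{x,y\}$ lies in some $C_i$, so the same dependence holds under $P$. This proves (R).

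Each dependence in (2) and (3) lies within one $C_i$. It therefore holds under $Q$ and forces a path in $G$ that avoids its conditioning set. Since $G\subseteq E$, we obtain:

- from each $t\in T$, a path to $a$ and a path to $b'$, both with inner vertices in $T$;
- from each $z\in Z$, a path to $a'$ and a path to $b$, both with inner vertices in $Z$;
- the lines $aa'$ and $bb'$.

These paths forbid three kinds of additions. We have $R_{tb}\subseteq Sb'$, and the route $t\cdots a\,a'\cdots z\cdots b$ avoids $Sb'$. We have $R_{tz}\subseteq S$, and the route $t\cdots a\,a'\cdots z$ avoids $S$. We have $R_{az}\subseteq Sa'$, and the route $a\cdots t\cdots b'\,b\cdots z$ avoids $Sa'$. So none of $tb$, $tz$ and $az$ can be added.

Now suppose that $G+xy$ is chordal. Then $xy$ is a line of $E$, or has one of the forms $ta'$, $ab$, $zb'$. In each case, $R_{xy}\cup\{x,y\}$ lies in some $C_iC_{i+1}$. Since $R_{xy}$ separates $x$ from $y$ in $G$, we have $x\perp y\mid R_{xy}$ under $Q$, and hence under $P$. This proves (A). ∎

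### 3.1 A converse for arbitrary targets

We now prove the main result, using Lemma 7 from the appendix.

**Proposition 2.** *Let $P$ be a distribution.*

1. *If $P$ is graph-isomorph, then for every finite list of its variables, repetitions allowed, almost all extensions by measurements of these variables are graph-isomorph, and hence trap-free.*
2. *Otherwise, there are three distinct variables such that extending $P$ by one measurement of each creates a trap. This holds for all sufficiently accurate measurements, and also for almost all measurements.*

PROOF. In an extension, a relation $x\perp y\mid R$ is equivalent to the vanishing of finitely many polynomials in the measurement parameters. In the discrete case, these are the expressions $p(x,y,R)p(R)-p(x,R)p(y,R)$. In the Gaussian case, there is one, the covariance minor $\det\Sigma_{xR,yR}$. If one of them is nonzero at some point in the closure of the parameter set, then the relation fails near that point and almost everywhere. At the points used below, the Gaussian matrix $\Sigma_{R,R}$ is nonsingular, so the minor is a nonzero multiple of the conditional covariance.

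Suppose first that $I(P)=I(U)$. Form $U^+$ by joining each measurement to the variable it measures. Every extension factorizes according to $U^+$, so $U^+$ is an I-map of it.

Let $x$ and $y$ be connected in $U^+-R$. Write $\bar x$ for the variable measured by $x$, or for $x$ itself if $x\in V$. Then $\bar x,\bar y\notin R$, and they are equal or connected in $U-(R\cap V)$. Make the measurements among $x,y$ exact copies, and make all other measurements pure noise. The relation $x\perp y\mid R$ becomes $\bar x\perp\bar y\mid R\cap V$. If $\bar x\ne\bar y$, this is false by faithfulness. If $\bar x=\bar y$, it is false because no variable of $P$ is determined by the others. There are finitely many relations to consider, so almost all extensions are faithful to $U^+$.

Suppose now that $P$ is not graph-isomorph. Lemma 7 gives a partition of $V$ into $S$, two variables $a,b$ and a nonempty set $Z$ such that

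$$a\perp b\mid S,\qquad z\not\perp a\mid Sb,\qquad z\not\perp b\mid Sa\qquad(z\in Z). \tag{5}$$

Pick any $e\in Z$. Let $a',b',t$ be measurements of $a,b,e$, and put $T=\{t\}$.

The first and third relations of (1) hold because a measurement is independent of everything else given the variable it measures. Moreover, $a\perp b\mid S$ implies $aa'\perp bb'\mid S$, which gives the second by weak union.

When the three measurements are exact copies, (2) follows from (5). Likewise, (3) holds because neither $a$ nor $b$ is determined by the other variables of $P$. For the same reason $t\not\perp e\mid Sab'$, which implies (4). These dependences persist for all sufficiently accurate measurements and for almost all measurements. Proposition 1 then applies. ∎

In particular, if a class of distributions is closed under adding measurements and all its members are trap-free, then all its members are graph-isomorph.

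### 3.2 DAG targets

In a DAG, existing vertices can play the part of the measurements.

**Proposition 3.** *Let $D$ be a DAG with moral graph $U$. Let $a,b$ be nonadjacent in $D$, and let $\Delta$ consist of their common children and the descendants of these children. Suppose that $|\Delta|\ge2$ and that there are distinct $a',b'\notin\Delta ab$ such that*

- *in $D$, the vertex $a'$ is adjacent to $a$, and $b'$ is adjacent to $b$;*
- *in $U$, the vertex $a'$ has no neighbor in $\Delta b$, and $b'$ has no neighbor in $\Delta a$.*

*Then $D$ has a trap.*

PROOF. Split $\Delta$ into nonempty sets $T,Z$, and let $S$ contain all vertices outside $\Delta aa'bb'$. The vertex $a'$ is isolated in $U-Sab'$, and $b'$ is isolated in $U-Sa'b$. The complement of $\Delta$ is ancestral, and $a,b$ are nonadjacent in its moral graph. This gives (1).

Each vertex of $\Delta$ is reached from $a$, and from $b$, by a directed path whose other vertices lie in $\Delta$. Prefixing these paths with $a'$ and $b'$, respectively, creates no collider. This gives (2) and (4). Finally, (3) holds by adjacency. ∎

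This covers Figure 1, so the conjecture fails even for polytrees. That trap is reached from the empty graph by the following improving moves: add $ta',tb',a'b',ta,aa',ab'$; remove $ta'$; add $ea',eb',eb,bb',ba'$; remove $eb'$.

**Proposition 4.** *If $P$ is faithful to $a\to e\leftarrow b$, then almost all extensions of $P$ by at most two measurements are trap-free. Hence the number three in Proposition 2 cannot be lowered.*

PROOF. Let $D$ be the DAG in which each measurement is a child of the variable it measures. Almost all extensions are faithful to $D$, by the argument for the first part of Proposition 2. The only change is that, when the connecting path has the collider $e\notin R$, we make one measurement of $e$ in $R$ exact.

If $e$ is not measured, then $D$ is trap-free by Lemma 8 (see the appendix), with $c=e$ and with $U_0$ the skeleton of $D-e$.

Otherwise, we may assume by symmetry that $b$ is not measured and that $a$ has at most one measurement $a'$. Let $U$ be the moral graph of $D$. The only relations between two variables that can belong to $I(D)\setminus I(U)$ are

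$$a\perp b,\qquad a'\perp b,\qquad a\perp b\mid a'.$$

Let $G$ be a local optimum for $D$. We show that none of these is the relation in (A) of a line that can be added to $G$.

Since $e$ is marginally dependent on every other variable, (A) forces $G$ to be connected. This excludes the first two relations. For the third, $a'$ would be adjacent to $a$ and $b$ and would separate them. By (R) and $a'\perp b$, the vertices $a'$ and $b$ would have a common neighbor $w$, which is $e$ or a measurement of $e$. Then $R_{aw}=\{a'\}$ would separate $a$ from $w$, and (A) would give the false relation $a\perp w\mid a'$.

Hence $G$ satisfies (A) for $I(U)$. It satisfies (R) for $I(U)$ because $I(U)\subseteq I(D)$. By the theorem of [1], we get $I(G)\subseteq I(U)\subseteq I(D)$. ∎

## 4 RANDOM DAG TARGETS

This section determines how often the conjecture holds when no variable is added. Logarithms are in base 2.

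**Proposition 5.** *The proportion of labeled DAGs on $n$ vertices that are trap-free is $2^{-\Theta(\log^2 n)}$.*

PROOF. Let $d_n$ be the number of labeled DAGs. It is known that $d_n\sim\gamma\,n!\,2^{\binom n2}\rho^{-n}$ for constants $\gamma>0$ and $\rho\approx1.488$ (see [2]).

Consider the pairs formed by a DAG and a sequence $L=(\ell_1,\dots,\ell_m)$ that ends one of its topological orders. Let $K$ be the set of the other vertices. The number of pairs is

$$N=\frac{n!}{(n-m)!}\;d_{n-m}\,2^{m(n-m)+\binom m2}. \tag{6}$$

Every DAG occurs in a pair, so $d_n\le N=O(\rho^m d_n)$. In a uniformly random pair, the possible arrows into $L$ are present independently with probability $1/2$.

For the upper estimate, take $m=\lfloor\frac12\log n\rfloor$. With probability at least

$$1-m(1-2^{-m})^{n-m}=1-e^{-\Omega(\sqrt n)},$$

every vertex of $L$ has a *private parent*, i.e. a parent in $K$ with no other child in $L$.

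Next, choose a prime $q$ with $m/8<q\le m/4$, so that $q\ge5$ for large $n$. Take four consecutive blocks of $L$, each indexed by $\mathbb Z_q$. Consider the $q^2$ quadruples with indices $(i,i+j,i+2j,i+3j)$, which have one vertex in each block. Two of them share at most one vertex. So, independently and with probability $1/32$ for each quadruple, its first two vertices are nonadjacent and are both parents of its last two.

Suppose that some quadruple has this pattern, with first vertices $a,b$, and that $a',b'$ are private parents of $a,b$. Then $\Delta\subseteq L$. The moral neighbors of $a'$ in $L$ are $a$ and parents of $a$, none of which lies in $\Delta b$. The symmetric statement holds for $b'$, so Proposition 3 gives a trap. The proportion of trap-free DAGs is therefore at most

$$O(\rho^m)\left((31/32)^{q^2}+e^{-\Omega(\sqrt n)}\right)=2^{-\Omega(\log^2 n)}.$$

For the lower estimate, take $k=\lceil5\log n\rceil$ and $m=2k$. Fix $L$, include all arrows $\ell_i\to\ell_j$ with $i<j$, and choose any DAG on $K$. A random set of arrows from $K$ to $L$ satisfies the hypotheses of Lemma 9 (see the appendix), except with probability at most $n^2(3/4)^k+n2^{-k}=o(1)$. By (6), for large $n$ the number of trap-free DAGs is thus at least

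$$\tfrac12\,d_{n-m}2^{m(n-m)}\;\ge\;\tfrac12\,n^{-m}2^{-\binom m2}d_n=2^{-O(\log^2 n)}d_n.\qquad∎$$

The quadruple argument with $m=n$ shows that only a proportion $2^{-\Omega(n^2)}$ of DAGs have no v-structure. Thus almost all trap-free DAGs lie outside the theorem of [1].

A uniformly random DAG is dense, whereas the experiments of [1] use DAGs with at most five parents per vertex. Sparsity does not remove the traps.

**Proposition 6.** *Fix $d\ge2$. Let each of the vertices $1,\dots,n$ independently choose its parents uniformly among the sets of at most $d$ earlier vertices. The resulting DAG is trap-free with probability $e^{-\Omega(n)}$.*

PROOF. Let $X$ count the connected components isomorphic to Figure 1(a) in the subgraph induced by the vertices greater than $n/2$. Such a component contains all descendants of its vertices, so it satisfies the hypotheses of Proposition 3.

There are $\Theta(n^6)$ increasing sequences of six vertices greater than $n/2$. Identify such a sequence with a fixed topological order of Figure 1(a). With probability $\Omega(n^{-5})$, its vertices choose the five required arrows and no other parent greater than $n/2$. With probability $\Omega(1)$, no other vertex chooses a parent among them. Hence $\mathbb EX=\Omega(n)$.

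Changing one parent set changes $X$ by at most $4d$. The bounded differences inequality [8] now gives $\Pr(X=0)\le\exp(-2(\mathbb EX)^2/(16d^2n))=e^{-\Omega(n)}$. ∎

## 5 CONCLUSION

We proved that graph-isomorph targets are exactly those for which the inclusion-optimality guarantee survives generic noisy measurements. Three measurements always reveal the difference, and two may not. Without measurements, the guarantee holds for a proportion $2^{-\Theta(\log^2n)}$ of DAG targets.

Like the theorem and the conjecture of [1], these results concern all local optima, and hence searches from arbitrary starting graphs. We do not claim that steepest ascent from the empty graph reaches the traps constructed here. It would be interesting to know how often that particular search fails, and whether trap-free DAGs can be recognized in polynomial time.

## APPENDIX

The first lemma is a variant of the argument of Pearl and Paz that characterizes graph-isomorph models (see [11]).

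**Lemma 7.** *If a distribution is not graph-isomorph, its variables can be partitioned into $S$, two variables $a,b$ and a nonempty set $Z$ satisfying (5).*

PROOF. Let $U$ join two variables when they are dependent given all the others. By positivity of the density, $U$ is an I-map [11]. Since the distribution is not faithful to $U$, there is a relation $a\perp b\mid S$ with $a,b$ connected in $U-S$. Choose one with $|S|$ maximum, and let $Z=V\setminus Sab$. If $Z$ were empty, $a$ and $b$ would be adjacent in $U$, contrary to its definition.

Suppose that $z\perp b\mid Sa$ for some $z\in Z$. Contraction and weak union give $a\perp b\mid Sz$. By maximality, $Sz$ separates $a$ from $b$ in $U$, and $Sa$ separates $z$ from $b$. A path from $a$ to $b$ in $U-S$ must then contain $z$, and its part from $z$ to $b$ avoids $Sa$. This is a contradiction. The other dependence follows by symmetry. ∎

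The remaining lemmas use a rooted junction tree of a chordal graph $G$, built as follows. Let $C$ be a maximal clique, $B$ a component of $G-C$, and $S\subseteq C$ the neighborhood of $B$. Some vertex of $B$ is adjacent to all of $S$. Indeed, take $u\in B$ with the most neighbors in $S$. If $u$ misses $s\in S$, follow a shortest path in $B$ from $u$ to a neighbor $v$ of $s$. Chordality makes $v$ adjacent to every neighbor of $u$ in $S$, contrary to the choice of $u$.

So there is a maximal clique $C'$ with $S\subsetneq C'\subseteq S\cup B$, and $S\neq C$. Make $C'$ a child of $C$, with *separator* $S(C')=S=C\cap C'$ and *branch* $B(C')=B$. Continue with the components of $G-C'$ inside $B$. The root is any chosen maximal clique, with separator $\emptyset$ and branch $V$. Since non-root branches are connected, we have:

**(T1)** $B(C)$ is the disjoint union of $C\setminus S(C)$ and the branches of the children of $C$.

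**(T2)** If $C'$ is a child of a non-root clique $C$, then $S(C')$ meets $C\setminus S(C)$.

If $G$ is a local optimum, we also have:

**(T3)** If $y\in C\setminus S(C)$, and $x\notin B(C)\cup S(C)$ is adjacent to all of $S(C)$, then $x\perp y\mid S(C)$.

**(T4)** If $x,y\in C$ are not both in $S(C)$, and $x\perp y\mid C\setminus\{x,y\}$, then the separator of some child of $C$ contains $x$ and $y$.

Property (T3) is an instance of (A). For (T4), condition (R) gives a common neighbor of $x,y$ outside $C$, and this neighbor lies in the branch of a child. Below, a *$C$-path* is a path with no inner vertex in $C$.

**Lemma 8.** *Let $U$ be a graph and $c$ a vertex whose neighborhood is complete. Let $U_0$ be obtained from $U-c$ by deleting some lines between neighbors of $c$. Let $I$ be the model whose relations are read from $U$ if they involve $c$, and from $U_0$ otherwise. Then $I$ is trap-free.*

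PROOF. Root the tree of a local optimum $G$ at a clique containing $c$. Put $U_C=U$ if $c\in C$, and $U_C=U_0$ otherwise. A non-root clique contains $c$ only if its separator does, so $U_{C'}\subseteq U_C$ whenever $C'$ is a child of $C$.

We first show, from the leaves upward, that each non-root branch $B(C)$ lies in a component $F(C)$ of $U_C-S(C)$ whose neighborhood is all of $S(C)$. For each child $C'$ of $C$, (T3) shows that $F(C')$ is disjoint from $C$. Any $x\in C\setminus S(C)$ is joined to any other $y\in C$ by a $C$-path of $U_C$. Indeed, either $x\not\perp y\mid C\setminus\{x,y\}$, or (T4) provides such a path through some $F(C')$. Thus $C\setminus S(C)$ lies in one component $F(C)$ with the required neighborhood. By (T2), $F(C)$ contains every $F(C')$, and by (T1) it contains $B(C)$.

Next, $F(C)$ is also a component of $U-S(C)$. This is clear if $c\in C$. Otherwise, let $C^*$ be the first clique without $c$ on the way from the root to $C$. By (T3) with $x=c$, the set $F(C^*)$ contains no neighbor of $c$, and so neither does its subset $F(C)$. Hence $U$ and $U_0$ have the same lines at $F(C)$.

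We now show, from the root downward, that $F(C)=B(C)$, putting $F=V$ at the root. The sets $F(C')$ for the children $C'$ of $C$ are components of $U-C$ contained in $B(C)\setminus C$. They are distinct, since two children with the same set would have the same separator and would violate (T3). By (T1), each equals $B(C')$.

Finally, let $xy$ be a line of $U$, and let $C$ be a lowest clique with $x,y\in B(C)\cup S(C)$. If an endpoint lay in the branch $B(C')$ of a child, both would lie in $B(C')\cup S(C')$. So $x,y\in C$. Hence $G$ contains $U$, which is an I-map of $I$. ∎

With $c$ isolated, Lemma 8 contains the theorem of [1].

**Lemma 9.** *Let $D$ be a DAG on $K\cup L$, where $|K|\ge2$ and $L=\{\ell_1,\dots,\ell_m\}$. Suppose that $D$ has all arrows $\ell_i\to\ell_j$ with $i<j$ and no arrow from $L$ to $K$. Suppose also that, for some $k$,*

- *any two vertices of $K$ have a common child among $\ell_1,\dots,\ell_k$;*
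- *every vertex of $K$ has a child among $\ell_{k+1},\dots,\ell_m$.*

*Then $D$ is trap-free.*

PROOF. Call a set $Y$ *deep* if it contains some $\ell_i$ with $i\ge k$, and let $\mu(Y)$ be the largest such $i$. A relation whose variables form a deep set $Y$ is read from $U_{\mu(Y)}$, where $U_\mu$ is the moral graph of $K\cup\{\ell_1,\dots,\ell_\mu\}$. In $U_\mu$, both $K$ and $\{\ell_1,\dots,\ell_\mu\}$ are complete. A vertex $v\in K$ is adjacent to $\ell_i$ exactly when it has a child among $\ell_i,\dots,\ell_\mu$.

Put $L_j=\{\ell_j,\dots,\ell_m\}$. Let $N_j$ be the neighborhood of $L_j$ in $U_m$. It consists of $\ell_1,\dots,\ell_{j-1}$ and the vertices of $K$ with a child in $L_j$. By the second hypothesis, $K\not\subseteq N_j$ implies $j>k+1$.

Let $G$ be a local optimum. Root its tree at a maximal clique that contains $\ell_m$ and, subject to this, as many vertices of $L$ as possible.

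Let $C'$ be a child of a deep clique $C$, with separator $S'$. By (T3) and the composition property of $I(D)$, the set $S'$ separates $C\setminus S'$ from $C'\setminus S'$ in $U_{\mu(C\cup C')}$. Hence one of these sets lies in $K$ and the other in $L$, and this graph has no line between $K\setminus S'$ and $L\setminus S'$. Call $C'$ a *$K$-child* if $C'\setminus S'\subseteq K$, and an *$L$-child* otherwise. We use the following observation twice.

$(*)$ *Let $C'$ be an $L$-child, $w\in C'\setminus S'$ and $z\in S'\cap K$. If $w\not\perp z\mid C'\setminus\{w,z\}$, there are $i\le h$ such that $\ell_i\notin C$ and $z\to\ell_h$.*

Indeed, $C\cap L\subseteq S'$, so $\mu(C')=\mu(C\cup C')$. A $C'$-path from $w$ to $z$ in $U_{\mu(C')}$ stays in $L\setminus S'$ until its last step. Take $\ell_i$ to be the vertex preceding $z$.

*Step 1. Let $C^*$ be a non-root clique with $N_j\subseteq S(C^*)$ and $j>k$. No clique $C$ at or below $C^*$ contains vertices $e\in L_j$ and $z\in K\cap B(C^*)$, not both in $S(C)$, such that $e\perp z\mid C\setminus\{e,z\}$.*

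Take a lowest counterexample $C$ and put $\mu=\mu(C)\ge j$. There is no $C$-path from $e$ to $z$ in $U_\mu$. By (T4), some child $C'$ has $e,z$ in its separator $S'$. Pick $w\in C'\setminus S'$. Both $w$ and $z$ lie in $B(C^*)$, and hence outside $N_j$.

Suppose that $C'$ is a $K$-child, so that $\mu(C\cup C')=\mu$. A $C'$-path from $w$ to $e$ in $U_\mu$ would avoid $C\setminus S'$, which $S'$ separates from $w$. Together with the line $zw$, it would form a $C$-path from $z$ to $e$. So no such path exists in $U_{\mu(C')}\subseteq U_\mu$, and $(e,w)$ is a counterexample in $C'$.

Suppose that $C'$ is an $L$-child, so that $w\in L_j$. If $w\not\perp z\mid C'\setminus\{w,z\}$, take $i,h$ from $(*)$. Since $z\notin N_j$, we have $i\le h<j\le\mu$. Then $z,\ell_i,e$ is a $C$-path in $U_\mu$, which is impossible. So $(w,z)$ is a counterexample in $C'$.

Both cases contradict the choice of $C$.

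*Step 2. Every non-root clique $C$ is a $K$-child, and there is $j>k+1$ such that $N_j\subseteq S(C)$ and $C\cap L=\{\ell_1,\dots,\ell_{j-1}\}$.*

We argue from the root downward. Let $C'$ be a child of $C$ with separator $S'$, where $C$ is the root or satisfies the claim with index $j$. For the root, put $j=m+1$ and $L_j=\emptyset$. In both cases, $C$ is deep and $\mu(C)=j-1$.

The root has no $L$-child, by its choice. Suppose that a non-root $C$ has an $L$-child $C'$. By (T2), pick $z\in S'\setminus S(C)$, so that $z\in K\cap B(C)$. Pick $w\in C'\setminus S'$, so that $w\in L_j$. Every $\ell_i\notin C$ has $i\ge j$, and $z$ has no child in $L_j$. Hence $(*)$ gives $w\perp z\mid C'\setminus\{w,z\}$, contrary to Step 1 with $C^*=C$.

Thus $C'$ is a $K$-child. Let $j'<j$ be the least index with $\ell_{j'}\notin S'$. The set $S'$ contains $C\cap K$, and hence every vertex of $K$ with a child in $L_j$. It also contains every vertex of $K$ adjacent to $\ell_{j'}$ in $U_{j-1}$. So $N_{j'}\subseteq S'$, and $j'>k+1$ because $K\not\subseteq S'$.

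If $S'$ contained some $e\in L_{j'}$, then $N_{j'}$ would separate $e$ from any $z\in C'\setminus S'$ in $U_m$. This would give $e\perp z\mid C'\setminus\{e,z\}$, contrary to Step 1 with $C^*=C'$. The claim therefore holds for $C'$ with index $j'$.

*Step 3. The graph $G$ contains $U_m$.*

By Step 2, the separator of each child of a clique $C$ is the union of $C\cap K$ and a deep initial segment of $L$. Two children would thus have nested separators. By (T3), two vertices of $K$ would then be independent given a deep set, which is impossible. So the tree is a path.

Along this path, no vertex of $L$ is gained and no vertex of $K$ is lost. Hence the first clique contains $L$ and the last contains $K$. If $\ell_i$ is lost at some step, the separator of that step contains $N_j$ for some $j\le i$. The preceding clique then contains $\ell_i$ and all vertices of $K$ adjacent to it in $U_m$. If $\ell_i$ is never lost, it lies in the last clique together with all of $K$. Thus $G$ contains the moral graph $U_m$ and is an I-map of $I(D)$. ∎
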